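\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On the Largest Number of Identifiable Distributions over Large and Small Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $A$ known distributions on $q$ letters generates an i.i.d.\ sequence of length $n$, and all sequences must be matched to their sources. We study the largest $A$ for which some family of distributions allows this with a fixed error probability in $(0,1)$. When $n\to\infty$ and $q/n\to\infty$, it is $((c_*+o(1))q/n)^{n/2}$, where $c_*=\frac e4\max_{u>0}\frac{u^2}{e^u-1}\approx0.4401$. When $q/n\to0$, it is determined up to a factor $e^{o(q)}$ by the optimal sphere packing density in dimension $q-1$. In both regimes its logarithm is asymptotically half that of the number of types.
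\end{abstract}

\section{Introduction}
In the identification problem, several sources each emit a sample sequence, the labels are lost, and an observer must restore them. For a fixed number of sources, optimal error exponents were studied in~\cite{AH} and~\cite{Unn}. Shahi, Tuninetti and Devroye~\cite{STD} let the number $A$ of sources grow with the blocklength $n$. They showed that identification is reliable when $\sum_{i<j}e^{-2nB(P_i,P_j)}\to0$, where $B$ is the Bhattacharyya distance, and they stated a matching converse. They singled out exponential growth of $A$ as the regime of interest, and applied the criterion to massive access in~\cite{STD2}.

That criterion tests a given family. It does not say how massive an identifiable family can be, which depends on the alphabet size $q$. Neighboring problems have received more attention. Bee identification~\cite{TTV,TM} asks for the permutation of noisy codewords sent over a fixed channel, and database alignment~\cite{CMK} asks for the permutation between two random databases. In the permutation channel~\cite{Mak,TP} and the frequency-based channel~\cite{GSW}, a message is encoded in a distribution, but only one sequence is decoded. To our knowledge, the largest identifiable family has not been determined in any of these works.

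The difficulty is the converse for large alphabets. The Bhattacharyya sum is the off-diagonal frame energy of order $2n$ of the unit vectors $\sqrt{P_i}$. The Welch bound~\cite{Wel} of that order is vacuous for the values of $A$ that matter here. The second-order Welch bound with Jensen's inequality (see~\cite{EO}) leads to $A\lesssim q^{n/2}$, which turns out to be too large by a factor of about $(n/c_*)^{n/2}$. Moreover, no bound valid for all unit vectors can be sharp. Random vectors on the whole sphere keep the energy bounded up to $A\approx(eq/2n)^{n/2}$, and $e/2$ is more than three times the true constant. The nonnegativity of $\sqrt{P_i}$ has to be used.

{\bf Contributions.} Let $A^*$ be the size of the largest family that is identifiable with a fixed error probability $\epsilon\in(0,1)$.
\begin{enumerate}
\item For $n\to\infty$ and $q/n\to\infty$, we prove $A^*=((c_*+o(1))q/n)^{n/2}$. Uniform distributions on random sets of about $0.505\sqrt{nq}$ letters attain $c_*$, and no family or decoder improves it. For fixed $n\ge2$ we get $A^*=\Theta(q^{n/2})$.
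\item For $q/n\to0$, we express $A^*$, up to a factor $e^{o(q)}$, through the sphere packing density of $\RR^{q-1}$. For fixed $q$ this is an asymptotic equality.
\item We deduce that exponentially many distributions can be identified exactly when the alphabet grows at least linearly with $n$.
\end{enumerate}
The main tool is an energy bound for nonnegative vectors with small entries (Lemma~\ref{lem:flat}).

\section{Notation}
Logarithms are natural and the alphabet is $[1:q]$, $q\ge2$. We put $\beta=q/n$ and $d=q-1$. The number of types of length $n$ is $T=\binom{n+q-1}{n}$. The letter $C$ denotes positive constants that depend only on $\epsilon$ and may change from line to line.

The \emph{mass} of a nonnegative function $Q$ on $[1:q]$ is $\sum_aQ(a)$. A \emph{restriction} of $Q$ is obtained by setting some of its values to zero. For nonnegative functions, and lists $\mathbf Q=(Q_i)$ of them, define
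\[
F(Q,Q')=\sum_a\sqrt{Q(a)Q'(a)},\quad
Z(\mathbf Q)=\sum_{i\ne j}F(Q_i,Q_j)^{2n},
\]
where the second sum is over ordered pairs. For distributions, $F=e^{-B}$. Taking restrictions or sublists does not increase $Z$. Jensen's inequality is always applied to the average over all ordered pairs, with the diagonal terms set to zero.

The unit ball of $\RR^d$ has volume $v_d$, and $\omega_d=(d+1)v_{d+1}/(2v_d)$. The optimal sphere packing density of $\RR^d$ is $\Delta_d$. Recall that $2^{-d}\le\Delta_d\le1$.

\section{Problem formulation}
Let $\mathbf P=(P_1,\ldots,P_A)$ be distinct distributions on $[1:q]$, and let $\Sigma$ be a uniform permutation of $[1:A]$. Given $\Sigma$, the sequences $X_1^n,\ldots,X_A^n$ are independent, and $X_i^n$ is i.i.d.\ with law $P_{\Sigma_i}$. Let $P_e$ be the least probability of failing to recover $\Sigma$. It is attained by the maximum likelihood (ML) decoder with uniform tie-breaking, which by symmetry may be analyzed with $\Sigma$ equal to the identity.

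Fix $\epsilon\in(0,1)$, and let $A^*=A^*(n,q,\epsilon)$ be the largest $A$ for which some $\mathbf P$ has $P_e\le\epsilon$. There is an optimal deterministic decoder that depends only on the $A$ types. Hence $1-\epsilon\le T^A/A!\le(eT/A)^A$, and
\begin{equation}\label{eq:types}
A^*\le eT/(1-\epsilon).
\end{equation}
Define
\[
\kappa=\min_{u>0}\frac{e^u-1}{u^2}\approx1.5441,\qquad c_*=\frac e{4\kappa}\approx0.4401.
\]
The minimizer is $u_*\approx1.5936$, and $e^{u_*}-1\approx3.92$.

\begin{theorem}[Large alphabets]\label{thm:large}
For all $n\ge2$ and $\beta=q/n\ge16$,
\begin{align}
A^*&\ge\left\lfloor\tfrac{\sqrt\epsilon}4\,(c_*\beta)^{n/2}\right\rfloor,\label{eq:lo}\\
A^*&\le n^C(c_*\beta)^{n/2}\exp\left\{Cn\frac{\log\log\beta}{\log\beta}\right\}.\label{eq:up}
\end{align}
\end{theorem}

\begin{theorem}[Small alphabets]\label{thm:small}
If $n\to\infty$ and $1\le d=q-1=o(n)$, then
\[
A^*=e^{o(d)}\,\Delta_d\,\omega_d\left(\frac{2n}{d\log(n/d)}\right)^{d/2}.
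\]
\end{theorem}

For fixed $q$ the factor $e^{o(d)}$ tends to one. For example,
\[
A^*(n,2,\epsilon)\sim\pi\sqrt{\frac n{2\log n}},\qquad
A^*(n,3,\epsilon)\sim\frac{\pi n}{\sqrt3\,\log n}.
\]
Thus, on two or three letters, no family of linearly many distributions is identifiable. The remark in~\cite{STD} that $A=O(n)$ always suffices needs a separation assumption which these alphabets cannot meet.

\begin{corollary}
Let $n\ge2$. If $q/n\to0$ or $q/n\to\infty$, then $\log A^*\sim\frac12\log T$. Moreover, for alphabet sizes $q=q_n$, we have $\liminf_n\frac1n\log A^*>0$ if and only if $\liminf_nq_n/n>0$.
\end{corollary}
\begin{proof}
In the two regimes, $\log T$ is asymptotic to $d\log(n/d)$ and $n\log\beta$, respectively, so the theorems give the first claim. If $q_n/n\to0$ along a subsequence, then $\log A^*=o(n)$ there by~\eqref{eq:types}. Otherwise, use only $\min\{n,\lfloor q_n/16\rfloor\}$ samples of each sequence and apply~\eqref{eq:lo}, noting that $16c_*>7$.
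\end{proof}

The next two subsections prove both theorems. The proofs of Lemmas~\ref{lem:pack}--\ref{lem:flat} are in the Appendix.

\subsection{Lower bound on the number of distributions}
We use the achievability bound of~\cite{STD}, with a trace estimate in place of their cycle lemma.

\begin{lemma}\label{lem:ach}
If $Z=Z(\mathbf P)\le1/4$, then $P_e\le Z$.
\end{lemma}
\begin{proof}
Let $M_{ij}=F(P_i,P_j)^n$ for $i\ne j$, and $M_{ii}=0$. The likelihood ratio of a permutation against the identity factors over its cycles. An error therefore requires a single cycle with ratio at least one. By Markov's inequality for the square root of the ratio, a given cycle has this property with probability at most the product of the $M_{ij}$ along it. Since $M$ is symmetric, $\tr M^r\le(\tr M^2)^{r/2}$ for $r\ge2$. Hence
\[
P_e\le\sum_{r\ge2}\frac{\tr M^r}r\le\sum_{r\ge2}\frac{Z^{r/2}}2\le Z.\qedhere
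\]
\end{proof}

{\bf Large alphabets.} Put $s_0=\sqrt{nq/(e^{u_*}-1)}$ and $s=\lfloor s_0\rfloor$. Since $s_0\ge2n$, we have $(s_0/s)^{2n}\le(1-\frac1{2n})^{-2n}\le4$. Let the $P_i$ be uniform on independent, uniformly chosen $s$-subsets of $[1:q]$. If two subsets share $J$ letters, then $F=J/s$. Also $\EE\binom Jk\le\binom sk(s/q)^k\le(s^2/q)^k/k!$, so
\[
\EE e^{u_*J}=\sum_k(e^{u_*}-1)^k\,\EE\binom Jk\le e^{(e^{u_*}-1)s^2/q}\le e^n.
\]
Using $J^{2n}\le(2n/(eu_*))^{2n}e^{u_*J}$, we obtain
\[
\EE F^{2n}\le\left(\frac{4n^2}{eu_*^2s^2}\right)^n\le4\left(\frac{4\kappa}{e\beta}\right)^n=4(c_*\beta)^{-n}.
\]
If $A$ is the right side of~\eqref{eq:lo}, some realization thus has $Z\le\epsilon/4$. Its members are distinct because $Z<1$, and Lemma~\ref{lem:ach} proves~\eqref{eq:lo}.

{\bf Small alphabets.} The map $P\mapsto x=\sqrt P$ identifies the distributions with $\Omega=\{x\in\RR^q:x\ge0,\ |x|=1\}$, and
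\begin{equation}\label{eq:dist}
F(P_i,P_j)=1-|x_i-x_j|^2/2.
\end{equation}
Let $N_d(\rho)$ be the largest size of a $\rho$-separated subset of $\Omega$, that is, one whose Euclidean distances are all at least $\rho$.

\begin{lemma}\label{lem:pack}
As $\rho\to0$, $N_d(\rho)=e^{o(d)}\Delta_d\,\omega_d\,\rho^{-d}$, uniformly in $d\ge1$.
\end{lemma}

Put $\ell=\frac d2\log(n/d)$, so that $\ell/d\to\infty$ and $\ell/n\to0$. Fix $\eta\in(0,1)$ and define $\rho_\pm>0$ by $n\rho_\pm^2=(1\pm\eta)\ell$. By Lemma~\ref{lem:pack},
\begin{equation}\label{eq:logN}
\log N_d(\rho_\pm)=\tfrac d2\log(n/\ell)+O(d)=(1+o(1))\ell.
\end{equation}
Take a largest $\rho_+$-separated set. For $m\ge1$, a volume comparison shows that at most $(2m+3)^q\le5^{mq}$ of its points have distance in $[m\rho_+,(m+1)\rho_+)$ from a given point. By~\eqref{eq:dist}, $F^{2n}\le e^{-n|x_i-x_j|^2}$. Therefore
\[
Z\le N_d(\rho_+)\sum_{m\ge1}5^{mq}e^{-m(1+\eta)\ell}=e^{-(\eta+o(1))\ell}\to0.
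\]
Lemma~\ref{lem:ach} gives, for large $n$,
\begin{equation}\label{eq:smalllo}
A^*\ge N_d(\rho_+).
\end{equation}

\subsection{Upper bound on the number of distributions}
The converse in~\cite{STD} replaces the probability of each transposition error by its exponential order. Here the distributions and the alphabet vary with $n$, so we do not rely on that step. The next lemma follows the second moment argument of~\cite{STD} (see also~\cite{CMK}) while keeping track of the prefactor.

\begin{lemma}\label{lem:conv}
Suppose that $A\ge2$ and $P_e\le\epsilon$.
\begin{enumerate}
\item[(a)] $Z(\mathbf P)\le C(\log A)^4$.
\item[(b)] Let $Q_i$ be a restriction of $P_i$ for each $i$. If the nonzero values of all the $Q_i$ lie in one interval $[t,e^Wt]$, then $Z(\mathbf Q)\le C(1+nW)^4$.
\end{enumerate}
\end{lemma}

{\bf Small alphabets.} Suppose that $P_e\le\epsilon$ and $A\ge(1+\eta)N_d(\rho_-)$. Deleting one point from each pair at distance less than $\rho_-$ leaves a $\rho_-$-separated set. So there are at least $A-N_d(\rho_-)\ge\eta A/2$ such pairs. By~\eqref{eq:dist} and~\eqref{eq:logN}, for large $n$,
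\[
Z(\mathbf P)\ge\tfrac\eta2A\,e^{-(1-\eta+o(1))\ell}\ge A^{\eta/2}.
\]
Since $A\to\infty$, this contradicts Lemma~\ref{lem:conv}(a). Hence $A^*<(1+\eta)N_d(\rho_-)$ for large $n$. Combining this with~\eqref{eq:smalllo} and Lemma~\ref{lem:pack}, and letting $\eta\to0$, proves Theorem~\ref{thm:small}.

{\bf Large alphabets.} The constant $c_*$ enters the converse through the following energy bound.

\begin{lemma}\label{lem:flat}
Let $R_1,\ldots,R_m$ map $[1:q]$ into $[0,\tau]$ and have masses in $[\gamma+n\tau,1]$, where $\gamma\ge1/2$. If $k\in[1:n]$ and $m\ge2(4q\tau)^k$, then
\[
Z(\mathbf R)\ge m^2\,(2ek)^{-n/k}\left(\frac{k\gamma^2}{c_*q}\right)^n.
\]
\end{lemma}

This matches the random construction when $k/n$ and $\gamma$ are close to one. We show that any large identifiable family can be trimmed to such a list. Let $P_e\le\epsilon$. In proving~\eqref{eq:up} we may assume
\begin{equation}\label{eq:big}
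A\ge200n^2(c_*\beta)^{n/2},\quad\text{and hence}\quad A\ge88nq.
\end{equation}

\emph{Step 1: most of the mass lies on few scales.} For $t\in\{1,\frac12,\frac14,\ldots\}$, let $E_i=\{a:t\le P_i(a)<2t\}$ and $J_{ij}=|E_i\cap E_j|$. Put
\[
s_t=\frac1A\sum_i|E_i|,\qquad\lambda_t=\frac1{A^2}\sum_{i\ne j}J_{ij}.
\]
Lemma~\ref{lem:conv}(b), applied to the restrictions to the $E_i$, gives $t^{2n}\sum_{i\ne j}J_{ij}^{2n}\le Cn^4$. By~\eqref{eq:big}, there is a constant $C_0\ge1$, depending only on $\epsilon$, such that
\[
\frac1{A^2}\sum_{i\ne j}J_{ij}^{2n}\le z_t^{2n},\qquad z_t:=\frac{C_0}{t\sqrt\beta}.
\]
Jensen's inequality gives $\lambda_t\le z_t$. Since the $J_{ij}$ are integers, also $\lambda_t\le z_t^{2n}$. As $n\ge2$, it follows that $\lambda_t\le\min\{z_t,z_t^4\}$.

By Cauchy--Schwarz over the letters,
\[
(As_t)^2/q\le\sum_{i,j}J_{ij}=As_t+A^2\lambda_t,
\]
so $s_t\le q/A+\sqrt{q\lambda_t}$. The average mass on scale $t$ is therefore at most
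\[
2ts_t\le\frac{2tq}A+2C_0\sqrt n\,\min\{z_t^{-1/2},z_t\}.
\]
Let $\Lambda=192C_0n^{3/2}$, and let $Q_i$ be the restriction of $P_i$ to the scales with $\Lambda^{-1}\le z_t\le\Lambda^2$. Summing geometric series, the average discarded mass is at most
\[
\frac{4q}A+\frac{12C_0\sqrt n}\Lambda\le\frac1{8n}.
\]
Let $I$ be the set of $i$ for which $Q_i$ has mass at least $1-\frac1{4n}$. By Markov's inequality, $|I|\ge A/2$. Lemma~\ref{lem:conv}(b) with $W=\log(2\Lambda^3)\le Cn$ yields
\begin{equation}\label{eq:ZQ}
Z(\mathbf Q)\le Cn^8.
\end{equation}

\emph{Step 2: bounded $n$ or bounded $\beta$.} The Gram matrix of the vectors $\sqrt{Q_i}$, $i\in I$, has rank at most $q$ and trace at least $|I|/2$. As in the Welch bound, its squared entries sum to at least $|I|^2/(4q)$. The diagonal contributes at most $|I|\le|I|^2/(8q)$. Jensen's inequality and~\eqref{eq:ZQ} give $|I|^2(8q)^{-n}\le Cn^8$, which proves~\eqref{eq:up} for bounded $n$. For bounded $\beta$, \eqref{eq:up} follows from~\eqref{eq:types} and $T\le2^{n+q}$. From now on, $n$ and $\beta$ exceed sufficiently large constants depending on $\epsilon$.

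\emph{Step 3: removing large probabilities.} Put
\[
h=\lceil n/\log\beta\rceil\le n,\qquad\tau=5\beta^{1/n-1/2}/h.
\]
The number $D$ of multisets of $h$ letters satisfies
\[
D\le(2eq/h)^h\le\beta^{2h}\le e^{2n}\beta^2\le A/8.
\]
Call $i$ \emph{heavy} if $\sum_a\lfloor Q_i(a)/\tau\rfloor\ge h$. To each heavy $i$ assign a multiset of $h$ letters in which each $a$ occurs at most $Q_i(a)/\tau$ times. Two indices with the same multiset have $F(Q_i,Q_j)\ge h\tau$.

Suppose there are $H\ge A/4$ heavy indices. Then at least $H^2/D-H\ge A^2/(32D)$ ordered pairs of distinct indices have the same multiset, and by~\eqref{eq:big}
\[
Z(\mathbf Q)\ge\frac{A^2(h\tau)^{2n}}{32D}\ge\frac1{32}\left(\frac{25c_*}{e^2}\right)^n.
\]
Since $25c_*/e^2>1.4$, this contradicts~\eqref{eq:ZQ}.

So $m\ge A/4$ indices of $I$ are not heavy. For each of them let $R_i$ be the restriction of $Q_i$ to $\{a:Q_i(a)<\tau\}$. The removed mass is at most $2\tau\sum_a\lfloor Q_i(a)/\tau\rfloor\le2n\tau$. Thus $R_i$ has mass at least $\gamma+n\tau$, where
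\[
\gamma=1-\frac1{4n}-3n\tau.
\]

\emph{Step 4: applying the energy bound.} Let $\delta=\frac1n+\frac{\log\log\beta}{\log\beta}$ and
\[
k=\left\lfloor\frac{n\log(c_*\beta)}{2\log(4q\tau)}\right\rfloor.
\]
The definition of $\tau$ gives
\[
5\beta^{1/2}\le q\tau\le5\beta^{1/2+1/n}\log\beta,\qquad n\tau\le5\beta^{-1/4}\log\beta.
\]
Hence $k/n$ and $\gamma$ both lie in $[1-C\delta,1]$, with an absolute constant $C$. In particular both are at least $1/2$. Also $m\ge2(c_*\beta)^{n/2}\ge2(4q\tau)^k$ by~\eqref{eq:big}. Lemma~\ref{lem:flat} and~\eqref{eq:ZQ} now give
\begin{align*}
\frac{A^2}{16}&\le Cn^8(2en)^2(c_*\beta)^n\left(\frac n{k\gamma^2}\right)^n\\
&\le Cn^{10}(c_*\beta)^ne^{Cn\delta}.
\end{align*}
This is~\eqref{eq:up}, and Theorem~\ref{thm:large} is proved.

\section{Conclusion}
We found how many distributions can be identified when the alphabet is much larger or much smaller than the blocklength. In both cases the constructions satisfy the sufficient condition of~\cite{STD}, while the converses hold for every family, every decoder and every fixed error probability below one. No refinement of that condition can therefore improve the constants found here. For $q/n\to\beta\in(0,\infty)$ we have not determined the exact growth rate. It is positive, and Theorem~\ref{thm:large} places it within $O(\log\log\beta/\log\beta)$ of $\frac12\log(c_*\beta)$ for $\beta>16$.

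\appendix
\subsection{Proof of Lemma~\ref{lem:pack}}
By passing to subsequences, it suffices to treat constant $d$ and $d\to\infty$.

{\bf Constant $d$.} We use~\cite[Theorem~2.2 and (1.9)]{BHS}. It states that if an infinite compact set $\Omega\subset\RR^q$ is a Lipschitz image of a bounded subset of $\RR^d$, then the largest possible minimum distance $\delta_N$ of $N$ points of $\Omega$ satisfies
\[
N\delta_N^d\to2^d\Delta_d\,\mathcal H_d(\Omega)/v_d,
\]
where $\mathcal H_d$ is $d$-dimensional surface measure. Here $\mathcal H_d(\Omega)=2^{-q}qv_q$, so the limit is $\Delta_d\omega_d$, as required.

{\bf Growing $d$.} Now $\omega_d=e^{o(d)}$. For the lower bound we use the classical lifting of a packing to a sphere (see~\cite{CS}). By averaging over translates of a nearly optimal packing, the unit ball of $\RR^d$ contains a $\rho$-separated set of at least $\frac12\Delta_d(2/\rho)^d$ points. Lifting it to the upper unit hemisphere of $\RR^q$ does not decrease distances. A random rotation places an expected fraction $2^{-q}$ of the points in $\Omega$. Hence $N_d(\rho)\ge\Delta_d\rho^{-d}/4$.

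For the upper bound, let $\rho\le1/2$ and let $U$ be the $\rho$-neighborhood of $\Omega$ in $\RR^q$. Write $x^-$ for the coordinatewise negative part of $x$, and let
\[
V=\{x:|x|\le1,\ |x^-|\le2\rho|x|\}.
\]
Every $x\in U$ satisfies $1-\rho\le|x|\le1+\rho$ and $|x^-|\le\rho\le2\rho|x|$. Thus
\[
\frac{\vol U}{\vol V}\le(1+\rho)^q-(1-\rho)^q\le2q\rho(1+\rho)^d.
\]
On $V$ we have $|x|^2+|x^-|^2/\rho\le1+4\rho$, so
\begin{align*}
\vol V&\le\int_{\RR^q}e^{\frac q2(1+4\rho-|x|^2-|x^-|^2/\rho)}\,dx\\
&\le e^{2q\rho}(1+\sqrt\rho)^q\left(\frac{\pi e}{2q}\right)^{q/2}.
\end{align*}
By Stirling's formula,
\begin{equation}\label{eq:volU}
\vol U\le e^{o(d)}\rho\,2^{-d}v_d.
\end{equation}

Let $X\subset\Omega$ be $\rho$-separated. We turn it into a packing by Mat\'ern-type thinning~\cite{Mat}. Take a Poisson process $\Pi$ in $\RR^q$ of intensity $1/\vol U$. For $z\in\Pi$ and $x\in X$, keep $z+x$ unless it lies in $z'+U$ for another $z'\in\Pi$. Each point is kept with probability $1/e$. The kept points are $\rho$-separated and have intensity $|X|/(e\vol U)$.

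Project the kept points of $[0,L]^d\times[0,\rho/\sqrt d]$ to $\RR^d$. Their images are $\rho'$-separated, with $\rho'=\rho\sqrt{1-1/d}$. By periodic repetition, there are at most $\Delta_d(L+\rho')^d(2/\rho')^d/v_d$ of them. Taking expectations and letting $L\to\infty$ gives
\[
\frac\rho{\sqrt d}\cdot\frac{|X|}{e\vol U}\le\frac{\Delta_d}{v_d}\left(\frac2{\rho'}\right)^d.
\]
With~\eqref{eq:volU}, this yields $|X|\le e^{o(d)}\Delta_d\rho^{-d}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conv}}
In case (a) put $Q_i=P_i$. Let $f_i=Q_i^{\otimes n}$, and let $M_{ij}=\sum_x\sqrt{f_i(x)f_j(x)}$ for $i\ne j$ and $M_{ii}=0$. Then $Z:=Z(\mathbf Q)=\tr M^2$, and we may assume $Z\ge2$. With $\Sigma$ equal to the identity, define
\[
\xi_{ij}=\{f_j(X_i^n)f_i(X_j^n)\ge f_i(X_i^n)f_j(X_j^n)>0\}.
\]
On $\xi_{ij}$ all four factors are true likelihoods, so the transposition of $i$ and $j$ is at least as likely as the identity. If $K$ counts the events $\xi_{ij}$, $i<j$, that occur, then
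\begin{equation}\label{eq:K}
1-\epsilon\le\EE\frac1{1+K}.
\end{equation}

{\bf First moment.} Consider a pair with $M_{ij}\ge1/A$. Let $Y,Y'$ be independent with law $\sqrt{f_if_j}/M_{ij}$, and let $L,L'$ be the values of $\log(f_j/f_i)$ at $Y,Y'$. A change of measure gives
\[
\PP[\xi_{ij}]=M_{ij}^2\,\EE\big[e^{-(L-L')/2}\mathbf 1_{\{L\ge L'\}}\big].
\]
We claim that $\PP[|L|\le w]\ge1/2$, with $w=2\log(4A)$ in case (a) and $w=nW$ in case (b). In case (a) this follows from $\EE e^{\pm L/2}\le1/M_{ij}\le A$ and Markov's inequality. In case (b), $|L|\le w$ always.

Split $[-w,w]$ into at most $w+1$ intervals of length at most $2$. By Cauchy--Schwarz and symmetry, with probability at least $1/(8(w+1))$ the values $L,L'$ fall in the same interval and $L\ge L'$. Therefore $\PP[\xi_{ij}]\ge M_{ij}^2/(8e(w+1))$. The pairs with $M_{ij}<1/A$ contribute at most $1\le Z/2$ to $Z$, so
\[
\mu:=\EE K\ge\frac Z{32e(w+1)}.
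\]

{\bf Second moment.} Events on disjoint pairs are independent. For distinct $i,j,k$, bound the indicator of $\xi_{ij}\cap\xi_{ik}$ by the square root of the product of the two likelihood ratios. This gives
\begin{align*}
\PP[\xi_{ij}\cap\xi_{ik}]&\le\sum_{x,y,z}\sqrt{(f_jf_k)(x)\,(f_if_j)(y)\,(f_if_k)(z)}\\
&=M_{ij}M_{jk}M_{ki}.
\end{align*}
Hence $\operatorname{Var}K\le\mu+\tr M^3\le\mu+Z^{3/2}$. By~\eqref{eq:K} and Chebyshev's inequality,
\begin{align*}
1-\epsilon&\le\frac2\mu+\PP[K<\mu/2]\\
&\le\frac6\mu+\frac{4Z^{3/2}}{\mu^2}\le\frac{C(w+1)^2}{\sqrt Z}.
\end{align*}
So $Z\le C(w+1)^4$, which proves both parts.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:flat}}
For a function $R$ on $[1:q]$ let
\[
\phi_k(R)=\sum_{|E|=k}\ \prod_{a\in E}R(a),
\]
where $E$ runs over subsets of $[1:q]$. We bound $F^{2k}$ from below by a multiple of the kernel $\phi_k(R_iR_j)$. We then average over the sets $E$, in the manner of the Bassalygo--Elias bound~\cite{Bas}.

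Write $F_{ij}=F(R_i,R_j)$. By definition, $e^u\ge1+\kappa u^2$ for all $u\ge0$. So for every $t>0$,
\[
e^{tF_{ij}}\ge\prod_a\big(1+\kappa t^2R_i(a)R_j(a)\big)\ge(\kappa t^2)^k\phi_k(R_iR_j).
\]
Choosing $t=2k/F_{ij}$ gives
\begin{equation}\label{eq:point}
F_{ij}^{2k}\ge\left(\frac{k^2}{ec_*}\right)^k\phi_k(R_iR_j).
\end{equation}
If $F_{ij}=0$, both sides vanish.

When $k$ distinct letters are chosen one after another, the letters still available always have $R_i$-mass at least $\gamma$. Hence $k!\,\phi_k(R_i)\ge\gamma^k$. By Cauchy--Schwarz and $\binom qk\le q^k/k!$,
\[
\sum_{i,j}\phi_k(R_iR_j)=\sum_{|E|=k}\Big(\sum_i\prod_{a\in E}R_i(a)\Big)^2\ge\frac{m^2\gamma^{2k}}{k!\,q^k}.
\]
Also $k!\,\phi_k(R_i^2)\le(\sum_aR_i(a)^2)^k\le\tau^k$, so the diagonal terms total at most $m\tau^k/k!$. Since $m\ge2(4q\tau)^k$ and $\gamma\ge1/2$, this is at most half of the last lower bound. Using~\eqref{eq:point} and $k!\le ek(k/e)^k$, we get
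\[
\frac1{m^2}\sum_{i\ne j}F_{ij}^{2k}\ge\left(\frac{k^2}{ec_*}\right)^k\frac{\gamma^{2k}}{2\,k!\,q^k}\ge\frac1{2ek}\left(\frac{k\gamma^2}{c_*q}\right)^k.
\]
Jensen's inequality with exponent $n/k\ge1$ completes the proof.\hfill$\square$

\end{document}
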